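# A SHORT PROOF OF THE EXACTNESS THEOREMS FOR AUXILIARY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evtushenko and Zhadan gave sufficient conditions for an auxiliary function to have the same global minimizers as a nonlinear program whose Lagrange function has a saddle point. We prove their theorem on nonlinear auxiliary functions with exterior penalties by a single chain of inequalities, without case distinctions and under weaker hypotheses. The proof determines the set of minimizers exactly. It shows that the printed statement needs a strict growth condition on the transformation of the objective. The same substitution proves their other six theorems, one of them after a misprint is corrected.

**Key words:** nonlinear programming, exact auxiliary function, exact penalty function, saddle point.

**1. Introduction.** Consider the program

$$\text{minimize } f(x)\ \text{ subject to }\ x\in X=\{x\in R^n\mid g(x)\le 0\}, \tag{1}$$

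where $f:R^n\to R$ and $g:R^n\to R^m$. Its solution set $X_*$ is assumed nonempty, and $f_*$ is its optimal value. Fix a set $P$ with $X_*\subseteq P\subseteq R^n$ and a parameter set $Y$. Given a function $H(x,y)$, write $X(y)$ for the set of minimizers of $H(\cdot,y)$ over $P$.

**Definition.** $H$ is an *exact auxiliary function* (EAF) on $P\times Y$ if $X(y)=X_*$ for every $y\in Y$.

This notion comes from Evtushenko and Zhadan (1990a), cited below as EZ. It extends the exact penalty functions of Eremin (1967) and Zangwill (1967), which are surveyed by Burke (1991). Comparing objective and constraint values in their own space, as we do below, is the standard viewpoint of image space analysis (Giannessi, 2005). Dolgopolik (2018) characterizes exactness for large penalty parameters through a localization principle, whereas EZ treat a prescribed set $Y$. Closely related theory appears in Evtushenko and Zhadan (1990b), Evtushenko, Rubinov and Zhadan (2001), and Rubinov and Yang (2003). We have not examined the full texts of these last three works, so our comparison of proofs is with EZ.

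EZ state seven theorems without singling one out. We take as the main one their Theorem 4, on functions $G(A(f(x),y),B(g(x)))$, and we prove the other six as well. Their proof of Theorem 4 bounds the *second* argument of $G$ from below, using two estimates with positive parts. This fails to give a strict inequality when $A(f(x),y)=A(f_*,y)$, and they settle that case separately by shifting the *first* argument. The shift is their device. Our observation is that a support line of $A$ makes it available at every point. Both positive-part estimates and the case distinction then disappear, and so does the need for monotonicity in the second argument.

As in EZ, we assume throughout that $L(x,w)=f(x)+\langle w,g(x)\rangle$ has a saddle point $[x_*,w_*]\in X_*\times R^m_+$:

$$L(x_*,w)\le L(x_*,w_*)\le L(x,w_*)\qquad \forall x\in P,\ \forall w\in R^m_+ .$$

Taking $w=0$ gives

$$f_*\le L(x,w_*)\qquad\forall x\in P. \tag{2}$$

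Let $B:R^m\to R$. We abbreviate $\tau=B(g(x))$ and put $r_+=\max(r,0)$, $r_-=\min(r,0)$. EZ use three kinds of penalty function $B$, of which we need only the following properties.

- *Strict exterior:* $\tau\ge0$, with equality exactly when $x\in X$.
- *Interior:* $\tau\le 0$ on $X$. In this case $P=X$.
- *Strict mixed:* $\tau>0$ outside $X$.

For $Z\subseteq R^m$, the numbers $\mu$ satisfying $\langle w,z\rangle\le\mu B(z)$ for all $z\in Z$ form a closed interval. The *polar value* $B^0(w|Z)$ is an endpoint of this interval (the lower one for positive $B$, the upper one for negative $B$). We use only that a finite endpoint belongs to the interval.

Put $K=B^0(w_*|Z)$, with $Z=R^m_-$ for interior penalties and $Z=R^m$ otherwise. As in EZ, assume $0<K<\infty$. Then (2) gives

$$f(x)\ \ge\ f_*-\langle w_*,g(x)\rangle\ \ge\ f_*-K\tau\qquad\forall x\in P. \tag{3}$$

This is the classical exact penalty inequality. It shows that $\tau\ge0$ on $X_*$, so $\tau=0$ on $X_*$ for exterior and interior penalties. Each proof below substitutes (3) into a nondecreasing minorant of $A$.

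**2. Additive EAF.** Let

$$H(x,y)=A(f(x),y)+B(g(x)).$$

For strict exterior, interior and strict mixed penalties put, respectively,

$$\varphi(r)=r_-/K,\qquad \varphi(r)=r/K,\qquad \varphi(r)=r_-/K+r_+/K',$$

where in the last case $K'=B^0(w_*|R^m_-)$ is also assumed positive and finite. For each $y\in Y$ we require:

a) $A(f(x),y)-A(f_*,y)\ge\varphi(f(x)-f_*)$ for all $x\in P$;

b) the solutions $x\in P$ of $H(x,y)=A(f_*,y)$ are exactly the points of $X_*$.

**Theorem 1.** Under a) and b), $H$ is an EAF on $P\times Y$.

*Proof.* Since $\varphi$ is nondecreasing, a) and (3) give

$$H(x,y)-A(f_*,y)\ \ge\ \varphi(-K\tau)+\tau\ =\ 0\qquad\forall x\in P.$$

In the mixed case with $\tau<0$, read $K'$ for $K$: then $g(x)\in R^m_-$, so (3) holds with $K'$. By b), $H$ attains this lower bound exactly on $X_*$. ∎

This contains Theorems 1–3 of EZ, whose conditions (11), (18) and (21) are the three forms of a). Their Theorem 2 assumes only one inclusion in b). The other holds because $\tau=0$ on $X_*$.

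**3. Nonlinear EAF.** Let

$$H(x,y)=G\big(A(f(x),y),\,B(g(x))\big), \tag{4}$$

where $G$ may take infinite values and is nondecreasing in its first argument. Write $t_*=A(f_*,y)$. For each $y\in Y$ we require numbers $\xi\ge0$ and $N>0$ such that:

c) $A(s,y)\ge t_*+\xi(s-f_*)$ for all $s\in R$;

d) $\xi K\le N$, and $G\big(t,(t_*-t)_+/N\big)>G(t_*,0)$ for all $t\ne t_*$.

The hypotheses of Theorem 4 of EZ imply these. There $A(\cdot,y)$ is convex and nondecreasing, and its subgradients at $f_*$ are at most $D$. Take any such subgradient as $\xi$, and take $N=DK$. The inequality for $G$ is their condition (24).

**Theorem 2 (main theorem).** Let $B$ be a strict exterior penalty function, and let c) and d) hold. Then for each $y\in Y$

$$X(y)=\{x\in X\cap P\mid A(f(x),y)=A(f_*,y)\}. \tag{5}$$

In particular, (4) is an EAF on $P\times Y$ if

$$A(s,y)>A(f_*,y)\qquad\forall s>f_*,\ \forall y\in Y. \tag{6}$$

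*Proof.* The set on the right of (5) contains $X_*$, and $H=G(t_*,0)$ on it. It therefore suffices to show that it contains every $x\in P$ with $H(x,y)\le G(t_*,0)$.

Take such an $x$ and put $t=A(f(x),y)$. By c), (3) and $\xi K\le N$,

$$t\ \ge\ t_*-\xi K\tau\ \ge\ t_*-N\tau,\qquad\text{so}\qquad G(t_*-N\tau,\tau)\le G(t,\tau)\le G(t_*,0). \tag{7}$$

Condition d), applied at the point $t_*-N\tau$, forces $\tau=0$. Thus $x\in X$, and (7) reads $t\ge t_*$, $G(t,0)\le G(t_*,0)$. Condition d), applied at $t$, forces $t=t_*$. ∎

Condition (6) holds whenever $\xi>0$ or $A(\cdot,y)$ is strictly increasing. It is not listed in Theorem 4 of EZ, but their proof uses it in passing from $A(f(x),y)=A(f_*,y)$ and $x\notin X_*$ to $x\notin X$. Without it the printed statement is false. Take $P=R$ and

$$f(x)=x,\quad g(x)=-x,\quad B(z)=z_+,\quad A(s,y)=(s-y)_+,\quad G(t,\tau)=t+2\tau,\quad Y=[0,1].$$

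Here $f_*=t_*=0$ and $w_*=K=D=N=1$. The supremum of the subgradients over $Y$ is $1$, and $G(t,(-t)_+)=|t|$, so all the printed hypotheses hold. Yet $X(1)=[0,1]$, while $X_*=\{0\}$.

No strength is lost by this correction. Formula (5) holds under the printed hypotheses alone, so it yields the printed conclusion in every instance where that conclusion is true.

The inequality in d) cannot be weakened. Consider minimizing $x\in R$ subject to $f_*-x\le0$, with $B(z)=z_+/K$ and $A(s,y)=t_*+(N/K)(s-f_*)$. This problem has $w_*=1$ and polar value $K$. In the variable $t=A(x,y)$ we have $H=G(t,(t_*-t)_+/N)$, so the inequality in d) says precisely that $H$ is exact for this problem.

For interior penalties, d) is replaced by:

e) $\xi K\ge N$, and $G\big(t,(t_*-t)/N\big)>G(t_*,0)$ for all $t>t_*$.

**Theorem 3.** Let $B$ be an interior penalty function, let $G$ be nondecreasing in both arguments, and let c) and e) hold. Then (4) is an EAF on $X\times Y$.

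*Proof.* On $X_*$ we have $H=G(t_*,0)$. Let $x\in X$ satisfy $H(x,y)\le G(t_*,0)$, and put $t=A(f(x),y)$. Since $\tau\le0$ and $\xi K\ge N$, the inequalities (7) still hold, and e) forces $\tau=0$. If $t>t_*$, then

$$H(x,y)=G(t,0)\ge G\big(t,(t_*-t)/N\big)>G(t_*,0),$$

a contradiction. Hence $t\le t_*$. As $\xi>0$, condition c) gives $f(x)\le f_*$, so $x\in X_*$. ∎

This contains Theorem 5 of EZ. There $A(\cdot,y)$ is convex with subgradients at $f_*$ at least $C>0$, and one takes $N=CK$.

**4. Exact modified Lagrange functions.** Now let $y=[w,v]$ with $w\in R^m_+$, and replace $A(f(x),y)$ in $H$ by $A(L(x,w),v)$. Let $B$ be a strict exterior or an interior penalty function. Choose $Z\supseteq g(P)$, and assume that $K_w=B^0(w_*-w|Z)$ is positive and finite for every $[w,v]\in Y$. By (2),

$$L(x,w)=L(x,w_*)-\langle w_*-w,g(x)\rangle\ \ge\ f_*-K_w\tau\qquad\forall x\in P. \tag{8}$$

Conditions a)–e) and (6) are now read with $L(x,w)$, $A(\cdot,v)$ and $K_w$ in place of $f(x)$, $A(\cdot,y)$ and $K$.

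**Theorem 4.** With these replacements:

(i) under a) and b), the function $A(L(x,w),v)+B(g(x))$ is an EAF on $P\times Y$;

(ii) the function $G(A(L(x,w),v),B(g(x)))$ is an EAF on $P\times Y$ if the hypotheses of Theorem 2 including (6), or those of Theorem 3, hold and

$$L(x,w)>f_*\qquad\forall x\in (X\cap P)\setminus X_*,\ \forall [w,v]\in Y. \tag{9}$$

*Proof.* For $x\in X_*$ we have $\tau\le0$, so (8) gives

$$f_*\le f_*-K_w\tau\le L(x,w)\le f(x)=f_*.$$

Hence $\tau=0$ and $L(x,w)=f_*$ on $X_*$. The proofs of Theorems 1–3 now apply with (8) in place of (3). The first gives (i). The other two show that all points of $X_*$ are minimizers, and that every minimizer is feasible and satisfies $L(x,w)\le f_*$. By (9), every minimizer lies in $X_*$. ∎

Part (i), with $Z=g(P)$, contains Theorem 6 of EZ, since their condition c) implies a). Part (ii), with $Z=R^m$ or $Z=R^m_-$, contains their Theorem 7, whose assumption that $A$ is increasing supplies (6). Their hypothesis (30), that $L(x_*,w)=f_*$, turns out to be automatic.

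In the interior case of their Theorem 7, the lower bound $C(w)$ on subgradients must hold for every $v$, as in their (26). The supremum over $Y$ printed in their (33) is evidently a misprint. Read literally, it would admit

$$f(x)=x,\quad g(x)=-x,\quad B(z)=z_-,\quad w=0,\quad A(s,v)=vs,\quad v\in[\tfrac12,2],\quad G(t,\tau)=t+\tau,$$

with $K_0=1$ and $C=2$. For $v=\tfrac12$ this gives $H=-x/2$, which has no minimum on $X$.

**5. Summary and concluding remarks.** Given the saddle point, all seven theorems of EZ, with the two corrections noted, follow from one substitution. For additive functions their proof was already short, and ours only compresses it and treats the three kinds of penalty together. The substantial saving is in the main theorem, whose proof reduces to line (7) and two applications of d). That proof uses no continuity, no convexity beyond one support line of $A$, and no monotonicity of $G$ in the penalty.

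## REFERENCES

Burke, J.V. (1991). An exact penalization viewpoint of constrained optimization. *SIAM J. Control Optim.*, **29**(4), 968–998.

Dolgopolik, M.V. (2018). A unified approach to the global exactness of penalty and augmented Lagrangian functions I: parametric exactness. *J. Optim. Theory Appl.*, **176**(3), 728–744.

Eremin, I.I. (1967). The method of penalties in convex programming. *Dokl. Akad. Nauk SSSR*, **173**(4), 748–751 (in Russian).

Evtushenko, Yu.G., A.M. Rubinov and V.G. Zhadan (2001). General Lagrange-type functions in constrained global optimization. Part II: Exact auxiliary functions. *Optim. Methods Softw.*, **16**, 231–256.

Evtushenko, Yu., and V. Zhadan (1990a). Exact auxiliary functions. *Informatica*, **1**(1), 40–58.

Evtushenko, Yu.G., and V.G. Zhadan (1990b). Exact auxiliary functions in optimization problems. *USSR Comput. Math. Math. Phys.*, **30**(1), 31–42.

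Giannessi, F. (2005). *Constrained Optimization and Image Space Analysis*, Vol. 1. Springer, New York.

Rubinov, A., and X. Yang (2003). *Lagrange-type Functions in Constrained Non-Convex Optimization*. Kluwer, Boston.

Zangwill, W.I. (1967). Non-linear programming via penalty functions. *Management Sci.*, **13**, 344–358.
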